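# Minimax estimation in mixed-type PCA without an identifiability constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed-type PCA model of Heinonen and Virta, in which Gaussian, exponential, Poisson and binary variables share normal latent factors. Their moment estimators are consistent in fixed dimension, provided that the latent variance of each binary variable is a prescribed function of its mean. We remove this constraint and replace consistency by finite-sample bounds with matching minimax lower bounds. Under an overlap condition and a redundancy condition on the loadings, the largest standardized error is of order $v\sqrt{\log p/n}$, where $v-1$ bounds the latent variances of the binary variables. The number of components may be unknown, and all other latent variances may be arbitrarily large, whereas the moment estimators need a sample size exponential in the latent variances of the exponential and Poisson variables. In fixed dimension we also estimate the number of components and obtain asymptotically efficient estimators.

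## 1 Introduction

### 1.1 Problem description and past approaches

Many data sets record real measurements, waiting times, counts and yes/no answers on the same subjects. Principal component analysis (PCA) extends to such data if each variable is viewed as a noisy reading of one coordinate of a latent normal vector. The main statistical task is then to estimate the mean $\mu$ and the low-rank covariance matrix $\Sigma$ of that vector.

Heinonen and Virta (2026) do this by the method of moments. Their Theorem 1 gives consistency for a fixed number $p$ of variables, under a constraint that ties the latent variance of each binary variable to its mean. The constraint restricts the joint distribution severely: a binary variable with success probability $1/2$ must be independent of all other variables. They leave finer asymptotics and consistent estimation of the rank open.

Sharper results exist for particular variable types. For Poisson log-normal data with bounded parameters, Xiao et al. (2021) prove polynomial tail bounds for the moment estimators. Xiao et al. (2022) use marginal likelihoods to allow exponentially many variables, again under boundedness conditions. For binary and continuous data from a Gaussian copula, Fan et al. (2017) estimate the latent correlations at rate $\sqrt{\log p/n}$, but their model has no latent scales and does not cover the exponential and Poisson mixtures considered here. For the probit factor model, Shi et al. (2024) estimate the noise variances consistently on average when $p$ diverges more slowly than $\sqrt n$.

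Another line of work treats the scores as fixed parameters (Liu et al., 2023). There, Huang and Gu (2026) obtain near-optimal rates and inference when both dimensions grow, under conditions on the signal strength and the curvature of the link.

Removing the constraint is related to recovering the diagonal of a low-rank matrix. Bekker and ten Berge (1997) prove generic uniqueness below the Ledermann bound. Saunderson et al. (2012) prove exact recovery when all leverages are below $1/2$, and Zhang et al. (2022) impute the diagonal iteratively from noisy data when the rank is given.

### 1.2 Our contributions

Our main result, Theorem 2, is an estimator of $(\mu,\Sigma)$ that uses neither the constraint nor the rank. With probability at least $1-\delta$, its largest standardized error is at most

$$
C\,\frac{vM^2}{1-\gamma}\sqrt{\frac{\log(p/\delta)}{n}} .
$$

Here $v-1$ bounds the latent variances of the binary variables, $M$ and $\gamma$ describe how loadings can be expressed through other loadings, and $C$ depends only on a lower bound for certain pairwise cell probabilities. If the constraint does hold, the factor $vM^2/(1-\gamma)$ can be dropped. This case already contains the conclusion of Heinonen and Virta's Theorem 1. Theorem 3 shows that the dependence on $n$, $p$, $v$ and $M$ is optimal.

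The bound is uniform over the latent variances of all non-binary variables. To our knowledge this is new even for pure Poisson log-normal data. It improves exponentially on the moment estimators, which need $n>e^{\sigma^2/2}$ observations to estimate a large latent variance $\sigma^2$ within a factor of two.

Two constructions lead to the result. First, bounded transforms turn all four variable types into partial observations of a normal vector with added Gumbel noise, and we invert this map with a constant that is independent of scale. Second, we recover the missing binary scales as the fixed point of a contraction that does not involve the rank.

Finally, Theorem 4 answers the two questions left open in fixed dimension.

### 1.3 Manuscript structure

Section 2.1 introduces the model. Sections 2.2 and 2.3 construct the estimator, Section 2.4 gives the lower bounds, and Section 2.5 treats the latent dimension. Section 3 contains analytic examples and Section 4 concludes. The proofs are in Appendix A.

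## 2 The estimation procedure

### 2.1 Model

Let $p\ge2$, $Z\sim N_d(0,I_d)$ and $W=\mu+LZ$, where $\Sigma=LL^\top=(\sigma_{jk})$ has rank $d\ge0$. Given $Z$, the coordinates of $X\in\mathbb R^p$ are independent, and $X_j$ has the distribution

$$
N(W_j,\tau^2),\qquad \mathrm{Exp}(\text{rate }e^{W_j}),\qquad \mathrm{Poi}(e^{W_j}),\qquad \mathrm{Ber}(\Phi(W_j))
$$

for types 1, 2, 3 and 4, respectively. There are $p_i$ variables of type $i$, and $\tau^2>0$ may be known or unknown. We observe $n$ independent copies $(X_{i1},\dots,X_{ip})$ of $X$. The constraint of Heinonen and Virta, assumed only where stated, is

$$
\mu_j^2/(1+\sigma_{jj})=\sigma_{jj}\quad\text{for every binary variable } j. \tag{1}
$$

Put $s_j^2=\sigma_{jj}+\tau^2$ for type 1 and $s_j^2=\sigma_{jj}+1$ otherwise. We measure errors by

$$
\mathcal L=\max_j\frac{|\hat\mu_j-\mu_j|}{s_j}+\max_{j,k}\frac{|\hat\sigma_{jk}-\sigma_{jk}|}{s_js_k}.
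$$

Let $\kappa_j=s_j$ for binary variables and $\kappa_j=1$ otherwise, and put $\omega_j=s_j/\kappa_j$. The *reduced parameter* $(a,S)$ is given by

$$
a_j=\frac{\mu_j}{\kappa_j},\qquad S_{jk}=\frac{\sigma_{jk}}{\kappa_j\kappa_k}\ \ (j\ne k),\qquad
S_{jj}=\begin{cases}\omega_j^2&\text{for types 1, 4,}\\ \omega_j^2-1&\text{for types 2, 3.}\end{cases}
$$

To interpret it, add independent $N(0,\tau^2)$ noise to the type 1 coordinates of $W$ and independent $N(0,1)$ noise to the type 4 coordinates, and divide coordinate $j$ by $\kappa_j$. The result is a vector $V\sim N_p(a,S)$. We may take $X_j=V_j$ for type 1 and $X_j=1\{V_j>0\}$ for type 4, while $V_j=W_j$ for types 2 and 3. The law of $X$ therefore depends only on $(a,S)$.

We call the following events *informative*: the sure event for types 1 and 2, the event $\{X_j>0\}$ for type 3, and both $\{X_j=0\}$ and $\{X_j=1\}$ for type 4.

**Condition 1 (overlap).** There is $\eta>0$ such that $P(A\cap B)\ge\eta$ whenever $A$ and $B$ are informative events of two different variables.

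Every parameter value satisfies this for some $\eta>0$, and the condition does not bound the variances. For example, suppose that $\mu=0$ and that the correlations of $W$ between discrete variables lie in $[-1/2,1/2]$. Then $\eta=1/24$ works for all values of the $\sigma_{jj}$.

### 2.2 Estimation of the reduced parameters

We replace powers of the observations by the following bounded transforms, with $0^0=1$ and $q_j(x,\infty)=1$.

| Type | $q_j(x,y)$ | Domain $D_j$ of $y$ |
|---|---|---|
| 1 | $1\{x\le y\}$ | $(-\infty,\infty]$ |
| 2 | $1\{-\log x\le y\}$ | $(-\infty,\infty]$ |
| 3 | $(1-e^{-y})^x$ | $[0,\infty]$ |
| 4 | $1-x$ | $\{0,\infty\}$ |

Let the $G_j$ be independent of each other and of $V$, with the Gumbel distribution function $\exp(-e^{-y})$. Put $Y_j=V_j+G_j$ for types 2 and 3, and $Y_j=V_j$ otherwise. For $y\in D_j$ we have $E\{q_j(X_j,y)\mid V\}=P(Y_j\le y\mid V)$. Indeed, for types 2 and 3 both sides equal $\exp(-e^{V_j-y})$. By conditional independence, for $j\neq k$,

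$$
E\{q_j(X_j,y)q_k(X_k,z)\}=P(Y_j\le y,Y_k\le z)=:F_\vartheta(y,z)\quad\text{on } D_j\times D_k, \tag{2}
$$

where $\vartheta=(a_j,a_k,S_{jj},S_{kk},S_{jk})$. Thus a count behaves like a censored exponential variable.

Define

$$
\hat F_{jk}(y,z)=\frac1n\sum_{i=1}^nq_j(X_{ij},y)q_k(X_{ik},z).
$$

For each pair $j<k$, minimize $\sup_{D_j\times D_k}|\hat F_{jk}-F_\vartheta|$ to within $1/n$. The candidates $\vartheta$ are those with a positive semi-definite $2\times2$ covariance matrix whose diagonal entries are positive for type 1 and equal to one for type 4. This gives $\hat S_{jk}$. We take $\hat a_j$ and $\hat S_{jj}$ from any one pair containing $j$.

This is a minimum distance estimator in the sense of Wolfowitz (1957), with at most five unknowns per pair. For counts it fits the empirical probability generating function.

**Theorem 1.** *Assume Condition 1, let $0<\delta<1$ and put $\varepsilon=\sqrt{\log(p/\delta)/n}$. There is a constant $C$ depending only on $\eta$ such that, if $C\varepsilon\le1$, then with probability at least $1-\delta$,*

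$$
|\hat a_j-a_j|\le C\varepsilon\,\omega_j,\qquad |\hat S_{jk}-S_{jk}|\le C\varepsilon\,\omega_j\omega_k\qquad\text{for all } j,k.
$$

### 2.3 Estimation of the model parameters

Let $\ell_j$ be the $j$th row of $L$ divided by $s_j$, and let $R=(\sigma_{jk}/(s_js_k))$ be the Gram matrix of these standardized loadings. Obtain $\hat\omega_j$ from $\hat S_{jj}$ through the definition of $S_{jj}$. Most entries of $R$ can now be estimated directly:

- for $j\ne k$, put $\hat R_{jk}=\hat S_{jk}/(\hat\omega_j\hat\omega_k)$;
- for types 2 and 3, put $\hat R_{jj}=1-1/\hat\omega_j^2$;
- for type 1 with known $\tau^2$, put $\hat R_{jj}=1-\tau^2/\hat\omega_j^2$.

The missing entries are $h_j=R_{jj}$ for $j\in\mathcal U$, where $\mathcal U$ consists of the binary variables and, if $\tau^2$ is unknown, the Gaussian ones. Write $\hat R(x)$ for the matrix completed with $x\in\mathbb R^{\mathcal U}$.

A binary variable has $\kappa_j^2=1/(1-h_j)$. Given an estimate $\hat h$, we therefore put $\hat\kappa_j=\max(1-\hat h_j,1/n)^{-1/2}$ for binary variables, $\hat\kappa_j=1$ otherwise, and

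$$
\hat s_j=\hat\kappa_j\hat\omega_j,\qquad \hat\mu_j=\hat\kappa_j\hat a_j,\qquad \hat\sigma_{jk}=\hat s_j\hat s_k\,\hat R(\hat h)_{jk}. \tag{3}
$$

Constraint (1) prescribes $h_j=a_j^2/(1+a_j^2)$. We instead estimate $h_j$ from the other variables. For $M\ge1$ and $0\le\gamma<1$, let

$$
\mathcal A_j=\Big\{\alpha\in\mathbb R^p:\ \alpha_j=0,\ \ \|\alpha\|_1\le M,\ \ \sum_{k\in\mathcal U}\alpha_k^2\le\gamma\Big\}.
$$

**Condition 2 (redundancy).** For each $j\in\mathcal U$ there is $\alpha\in\mathcal A_j$ with $\ell_j=\sum_k\alpha_k\ell_k$.

The condition holds with $\gamma=0$ and some $M$ whenever the loadings outside $\mathcal U$ span $\mathbb R^d$.

It also covers purely binary data and sparse loadings. Suppose that $r\ge1$ of the $\ell_j$ are non-zero and that the orthogonal projection $\Pi$ onto the range of $R$ satisfies $\Pi_{jj}\le K/r\le1/3$ for all $j$. The coefficients $\alpha_k=\Pi_{jk}/(1-\Pi_{jj})$, $k\neq j$, represent $\ell_j$, and

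$$
\|\alpha\|_2^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}\le\frac12,\qquad \|\alpha\|_1^2\le r\|\alpha\|_2^2\le\frac{3K}2.
$$

Hence $\gamma=1/2$ and $M^2=3K/2$ are admissible, however small the non-zero eigenvalues of $\Sigma$ are.

With $e_j$ the $j$th unit vector, define $T:\mathbb R^{\mathcal U}\to\mathbb R^{\mathcal U}$ by

$$
T_j(x)=\max_{\alpha\in\mathcal A_j}\ \min_{\beta\in\mathcal A_j}\ \big\{(\alpha+\beta)^\top\hat R(x)e_j-\alpha^\top\hat R(x)\beta\big\}. \tag{4}
$$

The objective is affine in each of $\alpha$ and $\beta$, so evaluating $T_j$ is a convex problem even when $\hat R(x)$ is indefinite. Lemma 4 shows that $T$ is a contraction. Its unique fixed point is thus found by iteration from any starting value.

**Theorem 2.** *Assume Condition 1 and let $\varepsilon$ be as in Theorem 1. There is a constant $C$ depending only on $\eta$ such that each bound below holds for the estimator (3) with probability at least $1-\delta$, provided that its right-hand side is at most one.*

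*(a) Suppose that (1) holds and $\tau^2$ is known, and take $\hat h_j=\hat a_j^2/(1+\hat a_j^2)$. Then $\mathcal L\le C\varepsilon$.*

*(b) Suppose instead that Condition 2 holds, and take $\hat h$ to be the fixed point of $T$. Let $v\ge1$ satisfy $1+\sigma_{jj}\le v$ for every binary variable $j$. Then*

$$
\mathcal L\le C\,\frac{vM^2}{1-\gamma}\,\varepsilon .
$$

The estimator in (b) uses $M$ and $\gamma$, but not $d$, $v$ or $\eta$. Since $\|\hat\Sigma-\Sigma\|_F\le\mathcal L\sum_js_j^2$, the usual eigenvector perturbation bounds transfer the result to the loadings.

### 2.4 Optimality of the rates

**Theorem 3.** *Let $\eta\le1/6$, $1/2\le\gamma<1$, $M\ge2$ and $v\ge2$. There is an absolute constant $c>0$ such that every estimator satisfies*

$$
\sup P\big(\mathcal L\ge c\min\{1,\Delta\}\big)\ge1/3
$$

*in each of the following cases.*

*(a) The supremum is over the parameters allowed in Theorem 2(a), and $\Delta=\sqrt{\log p/n}$.*

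*(b) The supremum is over the rank $d$ parameters allowed in Theorem 2(b), where $1\le d\le p_4/9$, and $\Delta=v\sqrt{\log(d+1)/n}$.*

*(c) The variance $\tau^2$ is known, the supremum is over the rank $d$ parameters allowed in Theorem 2(b), where $1\le d\le\min(p_1,p_4)$, and $\Delta=vM^2\sqrt{\log(d+1)/n}$.*

Theorem 2(a) is therefore rate-optimal for every mixture of types. Theorem 2(b) allows all ranks, so we may take $d$ as large as Theorem 3 permits. Its rate is then minimax in $(n,p,v)$ when $p_4\geq 9$ and $\log p_4\asymp\log p$. It is also minimax in $M$ when, in addition, $\tau^2$ is known and $\log p_1\asymp\log p$. In particular, the factor $v$ is an unavoidable cost of dropping (1).

### 2.5 Estimation of the latent dimension

For fixed $p$, Condition 2 can be weakened to identifiability. Let $\theta=(\mu,\Sigma,\tau^2)$, omitting $\tau^2$ if it is known or if $p_1=0$. Let $\Theta_d$ be the manifold of parameters of rank $d$, and write $\rho(\theta)=(a,S)$. We call $\theta\in\Theta_d$ *identifiable* if no other parameter of rank at most $d$ gives the same law of $X$.

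Let $\hat\rho=(\hat a,\hat S)$ and define the compact sets

$$
K_B=\{\theta:\|\mu\|+\operatorname{tr}\Sigma+\tau^2+\tau^{-2}\le B\},
$$

dropping the last two terms when $\tau^2$ is omitted. Let $\hat d$ be the smallest rank of a parameter $\theta\in K_{\log n}$ with $\|\rho(\theta)-\hat\rho\|\le n^{-1/3}$. Let $\hat\theta$ minimize this distance over the parameters in $K_{\log n}$ of rank at most $\hat d$. If no parameter qualifies, the estimates are arbitrary.

Let $m=p_4+1$ if $\tau^2$ is part of $\theta$, and $m=p_4$ otherwise.

**Theorem 4.** *Fix $p$ and let $n\to\infty$.*

*(a) At every identifiable $\theta\in\Theta_d$, we have $P(\hat d=d)\to1$ and $\hat\theta\to\theta$ in probability.*

*(b) If $m<\binom{p-d+1}2$, then almost every $\theta\in\Theta_d$ is identifiable and satisfies $\hat\theta-\theta=O_P(n^{-1/2})$. At almost every $\theta$, in the coordinates $(\mu,L,\tau^2)$ with $L$ lower trapezoidal with positive diagonal, the Fisher information $I(\theta)$ is non-singular. One Fisher scoring step from $\hat\theta$, rounded to a grid of mesh $n^{-1/2}$, then gives an estimator $\hat\theta^{*}$ with*

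$$
\sqrt n(\hat\theta^{*}-\theta)\rightsquigarrow N(0,I(\theta)^{-1}).
$$

*(c) If $m>\binom{p-d+1}2$, then almost no $\theta\in\Theta_d$ is identifiable.*

The count in (b) and (c) adapts the classical Ledermann bound to this model. For purely binary data, the identifiability assertion in (b) is the theorem of Bekker and ten Berge (1997).

## 3 Examples

### 3.1 Comparison with the moment estimators

*Large variances.* Heinonen and Virta estimate $\sigma_{jj}$ by

$$
\log\frac{\overline{X_j^2}}{2\overline{X_j}^{\,2}}\quad\text{(type 2)},\qquad \log\frac{\overline{X_j^2}-\overline{X_j}}{\overline{X_j}^{\,2}}\quad\text{(type 3)}.
$$

Non-negative data satisfy $\overline{X_j^2}\le n\overline{X_j}^{\,2}$, so both estimates are always below $\log n$. Reaching even $\sigma_{jj}/2$ requires $n>e^{\sigma_{jj}/2}$. The sample size required by Theorem 2 does not depend on $\sigma_{jj}$.

*Many variables.* Take exponential variables with $\mu=0$ and $\Sigma=I_p$. For large $n$, with probability at least $\exp(-3\log^2n)$, the first observation of a given variable exceeds $n^2$ while the others sum to at most $n^2$. Its variance estimate is then at least $\log(n/8)$. By independence, the loss diverges in probability once $\log p\ge4\log^2n$. Theorem 2(a) gives consistency whenever $\log p=o(n)$.

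*Balanced binary variables.* Take three binary variables with $\mu=0$, $d=1$ and equal non-zero loadings. The moment estimators of their latent variances converge to zero. Theorem 2(b) applies with $M=1$ and $\gamma=1/2$.

### 3.2 The role of the two conditions

Without Condition 1, no uniform polynomial rate is possible in Theorem 1. Take two binary variables with $a=(0,1)$ and $S_{12}\in\{1-t,1-2t\}$, where $t=1/(16\log n)$. By Plackett's (1954) formula, each cell probability differs between the two models by

$$
\int_{1-2t}^{1-t}\frac{\exp[-1/\{2(1-r^2)\}]}{2\pi\sqrt{1-r^2}}\,dr\le e^{-1/(8t)}=n^{-2}.
$$

The two samples are within $2/n$ in total variation, although the correlations differ by $1/(16\log n)$.

Condition 2 cannot be relaxed to allow $\gamma>1$ when $M>1$. Two binary variables with $\mu=0$ and standardized loadings $u/2$ and $1/(2u)$ would satisfy it for all $u$ near one. Their joint law does not depend on $u$.

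## 4 Discussion

The latent covariance matrix of mixed-type PCA can be estimated at the minimax rate without tying the binary variances to the means. Given overlap and redundancy, only the latent variances of the binary variables affect the standardized rate.

Several questions remain. Our constants depend on $\eta$ through compactness arguments and are not explicit. We have not shown that the factor $1/(1-\gamma)$ is optimal. If the rank is known to be bounded, the upper and lower bounds differ by a factor $\sqrt{\log p}$. The estimator in Section 2.5 requires global optimization, and the numerical performance of all the estimators remains to be studied.

## A Auxiliary results and proofs

We write $\varphi$ for the standard normal density, and $N$ and $G$ for independent standard normal and Gumbel variables. Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $\eta$ and may change between occurrences.

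**Lemma 1.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, every pair $j\ne k$ satisfies $\sup_{D_j\times D_k}|\hat F_{jk}-F_\vartheta|\le C\varepsilon$ at its true parameter $\vartheta$.*

*Proof of Lemma 1.* For each $x$, the function $q_j(x,\cdot)$ is the restriction to $D_j$ of a distribution function. Given the data, draw independent variables $\xi_{ij}$ from the distributions corresponding to $q_j(X_{ij},\cdot)$. The pairs $(\xi_{ij},\xi_{ik})$, $i\le n$, are i.i.d., and by (2) their distribution function equals $F_\vartheta$ on $D_j\times D_k$. On this set, $\hat F_{jk}$ is the conditional expectation of their empirical distribution function.

The expected uniform error of a bivariate empirical distribution function is at most $C/\sqrt n$ (van der Vaart and Wellner, 1996, Section 2.14). By Jensen's inequality, the same holds for $\hat F_{jk}$. Changing one observation changes the supremum by at most $1/n$. By the bounded differences inequality, the supremum exceeds its mean by $\varepsilon$ with probability at most $e^{-2n\varepsilon^2}=(\delta/p)^2$. A union bound and $\varepsilon\ge\sqrt{\log 2/n}$ complete the proof. ∎

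Let $H(\cdot\,;m,w,b)$ be the distribution function of $m+\sqrt wN+bG$. The endpoint $b=0$ in the next lemma corresponds to infinite latent variance. Including it is what makes our bounds uniform.

**Lemma 2.** *For each $y_0\in\mathbb R$ there is $c(y_0)>0$ such that, for all $m\in\mathbb R$, $w\ge0$ and $b\in[0,1]$,*

$$
\sup_{y>y_0}|H(y;m,w,b)-H(y;0,1-b^2,b)|\ge c(y_0)\min\{1,\ |m|+|w-1+b^2|\}.
$$

*Proof of Lemma 2.* The characteristic function of $H$ has modulus

$$
e^{-wu^2/2}\{\pi bu/\sinh(\pi bu)\}^{1/2}.
$$

This decays exponentially in $|u|$, locally uniformly on $\{w+b>0\}$. By Fourier inversion, on this set $H$ has a density $f$ that is real analytic in $y$, and $f$ and $\partial_yf$ are jointly continuous in $(y,m,w,b)$. Moreover,

$$
\partial_mH=-f,\qquad \partial_wH=\tfrac12\partial_yf, \tag{5}
$$

with a one-sided derivative at $w=0$.

Suppose that the claim fails. Then there is a sequence $(m_\nu,w_\nu,b_\nu)$ with $d_\nu=|m_\nu|+|w_\nu-1+b_\nu^2|>0$ along which the supremum is $o(\min\{1,d_\nu\})$. We pass to subsequences freely. Let $b_\nu\to b$, and let $H_0=H(\cdot\,;0,1-b^2,b)$ have density $f_0$. Then $H(y;m_\nu,w_\nu,b_\nu)\to H_0(y)$ for all $y>y_0$.

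By analyticity, $H_0$ gives positive mass to $(y_0+1,y_0+2]$. The mass of this interval under $H(\cdot\,;m_\nu,w_\nu,b_\nu)$ is at most $(2\pi w_\nu)^{-1/2}$, so $w_\nu$ is bounded. Then $m_\nu$ is also bounded, since otherwise that mass would tend to zero along a subsequence.

Let $(m_\nu,w_\nu)\to(m,w)$. By weak convergence and right continuity, $H(\cdot\,;m,w,b)=H_0$ on $(y_0,\infty)$. This law is thus not a point mass, so $w+b>0$, and analyticity extends the equality to $\mathbb R$. Comparing means and variances gives $m=0$ and $w=1-b^2$. Hence $d_\nu\to0$.

Let $(m_\nu,w_\nu-1+b_\nu^2)/d_\nu\to(\alpha,\beta)$, where $|\alpha|+|\beta|=1$. Divide the difference of the distribution functions by $d_\nu$. By (5) and the mean value theorem, the limit gives

$$
-\alpha f_0+\tfrac\beta2\,\partial_yf_0=0
$$

on $(y_0,\infty)$, and hence on $\mathbb R$. Every solution is a multiple of an exponential function, so none is a probability density on $\mathbb R$. This is a contradiction. ∎

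**Lemma 3.** *Assume Condition 1. Let $\vartheta$ be the true parameter of a pair $j\ne k$, let $\tilde\vartheta$ be any candidate, and put $e=\sup_{D_j\times D_k}|F_{\tilde\vartheta}-F_\vartheta|$. If $e\le c$, then*

$$
|\tilde a_i-a_i|\le Ce\,\omega_i,\qquad |\tilde S_{il}-S_{il}|\le Ce\,\omega_i\omega_l\qquad\text{for } i,l\in\{j,k\}.
$$

*Proof of Lemma 3.* Under both parameters, replace $Y_i$ by $(Y_i-a_i)/\omega_i$, using the true $a_i$ and $\omega_i$. Then $Y_i$ is a normal variable plus $b_iG_i$, where $b_i=1/\omega_i$ for types 2 and 3 and $b_i=0$ otherwise.

Under $\vartheta$, the normal parts have means zero, variances $1-b_i^2$ and covariance $r$. Under $\tilde\vartheta$, denote these quantities by $m_i$, $w_i$ and $\tilde r$. We must bound $|m_i|$, $|w_i-1+b_i^2|$ and $|\tilde r-r|$ by $Ce$.

Put $t_i=-a_i/\omega_i$ for types 3 and 4, and $t_i=-\infty$ otherwise. For discrete variables $q_i(x,0)=1\{x=0\}$. By (2), Condition 1 therefore holds for the events $\{Y_i>t_i\}$, together with $\{Y_i\le t_i\}$ in the binary case. Under $\vartheta$, the density and the second moment of $Y_i$ are bounded by absolute constants. It follows that $t_i\le C$, and that $|t_i|\le C$ for binary variables.

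*Step 1: the marginals.* Set one argument of $F$ equal to $\infty$. For a non-binary variable, Lemma 2 with $y_0=C$ gives

$$
|m_i|+|w_i-1+b_i^2|\le Ce. \tag{6}
$$

For a binary variable, $w_i=1$ and $|\Phi(t_i-m_i)-\Phi(t_i)|\le e$, which gives (6) as well. Resetting a binary $m_i$ to zero changes $F_{\tilde\vartheta}$ by at most $Ce$. We assume from now on that this has been done.

*Step 2: two binary variables.* The triples $(t_j,t_k,r)$ for which all four cells have probability at least $\eta$ form a compact set. This set avoids $|r|=1$, where one cell is empty. Hence the bivariate normal density at $(t_j,t_k)$ is at least $c$ for all correlations within $c$ of $r$.

By Plackett's (1954) formula, this density is the derivative of $F(t_j,t_k)$ with respect to the correlation. It is always positive, so $c\min\{|\tilde r-r|,c\}\le Ce$. For small $e$ this proves the claim.

*Step 3: interpolation when $k$ is not binary.* Let $B$ be a large constant, to be chosen depending only on $\eta$. For each non-binary $i\in\{j,k\}$, put $u_i=\max(t_i,-B)$. Choose a smooth $\chi_i:\mathbb R\to[0,1]$ that equals one on $[u_i+1/B,B]$, vanishes outside $[u_i,B+1]$, and has derivative bounded by $2B$ in absolute value. The density and moment bounds give, under $\vartheta$,

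$$
P\big(Y_i>t_i,\ Y_i\notin[u_i+1/B,B]\big)\le C/B, \tag{7}
$$

with $C$ independent of $B$.

Set $g_i(y)=\int_y^\infty\chi_i(z)\,dz$ for non-binary $i$, and $g_j(y)=1\{y\le t_j\}$ if $j$ is binary. Let $E_s$ denote expectation under $(1-s)\vartheta+s\tilde\vartheta$, and put $A(s)=E_s\{g_j(Y_j)g_k(Y_k)\}$. By Fubini's theorem, $A(s)$ is the integral of the joint distribution function against a fixed measure of bounded mass on the rescaled domain $D_j\times D_k$. Therefore $|A(1)-A(0)|\le Ce$.

We use the Gaussian interpolation formula (Price, 1958). Suppose that the mean and covariance of a normal vector $U$ change linearly in $s$, with increments $\dot m$ and $\dot S$, and that $g$ is smooth and bounded with bounded derivatives. Then

$$
\frac{d}{ds}E_sg(U)=\sum_i\dot m_iE_s\partial_ig(U)+\frac12\sum_{i,l}\dot S_{il}E_s\partial_i\partial_lg(U),
$$

also when the covariance matrices are singular.

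Apply this conditionally on the Gumbel variables. By (6), the terms from the means and variances are bounded by $Ce$. If $j$ is not binary, integrating over $s$ gives

$$
|\tilde r-r|\int_0^1J(s)\,ds\le Ce,\qquad J(s)=E_s\{\chi_j(Y_j)\chi_k(Y_k)\}. \tag{8}
$$

If $j$ is binary, then $Y_j$ is standard normal for every $s$, so only the covariance term differentiates $g_j$. Apply the formula to mollifications of $g_j$ and pass to the limit in the integrated identity. This is justified because $y\mapsto\varphi(y)E_s\{\chi_k(Y_k)\mid Y_j=y\}$ is continuous and bounded uniformly in $s$. We obtain the inequality in (8) with

$$
J(s)=\varphi(t_j)\,E_s\{\chi_k(Y_k)\mid Y_j=t_j\}.
$$

In both cases $J\ge0$.

*Step 4: a lower bound for the integral of $J$.* If $j$ is not binary, Condition 1 and (7) give $J(0)\ge\eta-C/B$.

If $j$ is binary, the conditional law of $Y_k$ given $Y_j=y$ under $\vartheta$ is that of

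$$
ry+\sqrt{1-b_k^2-r^2}\,N+b_kG.
$$

Thus $\pi(y)=P(Y_k\ge u_k+1/B\mid Y_j=y)$ is monotone in $y$. By Condition 1 and (7), the conditional means of $\pi(Y_j)$ given $Y_j\le t_j$ and given $Y_j>t_j$ are both at least $\eta-C/B$. Monotonicity gives $\pi(t_j)\ge\eta-C/B$. Also $P(Y_k>B\mid Y_j=t_j)\le C/B^2$ by Chebyshev's inequality. In both cases we can now fix $B$ so that $J(0)\ge c$.

By (6) and positive semi-definiteness, the rescaled candidate is bounded. The parameter at time $s$ is therefore within $Cs$ of $\vartheta$. Couple the normal parts through the square roots of their covariance matrices, using the conditional variances in the binary case. The $\chi_i$ are Lipschitz, and positive semi-definite matrices satisfy $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ in operator norm. Hence $|J(s)-J(0)|\le C\sqrt s$.

Since $J\ge0$ and $J(0)\geq c$, we get $\int_0^1J\ge c$. Now (8) gives $|\tilde r-r|\le Ce$. ∎

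*Proof of Theorem 1.* On the event of Lemma 1, the triangle inequality shows that every fitted pair satisfies

$$
\sup_{D_j\times D_k}|F_{\hat\vartheta}-F_\vartheta|\le2C\varepsilon+1/n.
$$

Since $1/n\le2\varepsilon$, Lemma 3 applies to all pairs simultaneously. ∎

**Lemma 4.** *The map (4) satisfies $\|T(x)-T(\tilde x)\|_\infty\le\gamma\|x-\tilde x\|_\infty$. If Condition 2 holds and every entry of $\hat R(h)-R$ is at most $\zeta_0$ in absolute value, then its fixed point satisfies*

$$
\|\hat h-h\|_\infty\le\frac{3M^2\zeta_0}{1-\gamma}.
$$

*Proof of Lemma 4.* Because $\alpha_j=\beta_j=0$, the objective in (4) depends on $x$ only through $-\sum_{k\in\mathcal U}\alpha_k\beta_kx_k$. The Cauchy–Schwarz inequality gives $\sum_{k\in\mathcal U}|\alpha_k\beta_k|\le\gamma$. A max–min value changes by at most the uniform change in its objective, which proves the first claim.

With $R$ in place of $\hat R(x)$, the objective equals

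$$
h_j-(e_j-\alpha)^\top R(e_j-\beta).
$$

Condition 2 supplies $\alpha^*\in\mathcal A_j$ with $R(e_j-\alpha^*)=0$. Taking $\alpha=\alpha^*$ shows that the max–min value is at least $h_j$. Taking $\beta=\alpha^*$ shows that it is at most $h_j$.

Replacing $R$ by $\hat R(h)$ changes the objective by at most $(2M+M^2)\zeta_0\le3M^2\zeta_0$. Consequently,

$$
\|\hat h-h\|_\infty\le\|T(\hat h)-T(h)\|_\infty+\|T(h)-h\|_\infty\le\gamma\|\hat h-h\|_\infty+3M^2\zeta_0,
$$

which proves the second claim. ∎

*Proof of Theorem 2.* Work on the event of Theorem 1. There $|\hat\omega_j/\omega_j-1|\le C\varepsilon$. We also have $|R_{jk}|\le1$, $\omega_j\ge1$ for types 2 and 3, and $\omega_j\ge\tau$ for type 1. Hence all entries of $\hat R(h)-R$ are bounded by $C\varepsilon$.

In case (a), the function $a\mapsto a^2/(1+a^2)$ is Lipschitz, so $\|\hat h-h\|_\infty\le\zeta:=C\varepsilon$. Condition 1 gives $|a_j|\le C$ for binary variables. By (1), these variables have $s_j^2=1+a_j^2\le v$ for a constant $v$ depending only on $\eta$.

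In case (b), Lemma 4 gives $\|\hat h-h\|_\infty\le\zeta:=CM^2\varepsilon/(1-\gamma)$.

In both cases we may take $\zeta\ge2\varepsilon\ge1/n$. The proviso of the theorem ensures that $v\zeta\le1/2$. For a binary variable, $1-h_j=s_j^{-2}\ge1/v$, and so

$$
1-\hat h_j\ge\frac1{2v}\ge\frac1n.
$$

The truncation in $\hat\kappa_j$ is therefore inactive, and

$$
\Big|\frac{\hat\kappa_j^2}{\kappa_j^2}-1\Big|=\frac{|\hat h_j-h_j|}{1-\hat h_j}\le2v\zeta .
$$

Thus $|\hat s_j/s_j-1|\le Cv\zeta$ for all $j$, while all entries of $\hat R(\hat h)-R$ are bounded by $C\zeta$. By (3), $|\hat\sigma_{jk}-\sigma_{jk}|\le Cv\zeta\,s_js_k$.

For non-binary variables, Theorem 1 directly gives $|\hat\mu_j-\mu_j|\le C\varepsilon s_j$. For binary variables, $|a_j|\le C$ gives

$$
\frac{|\hat\mu_j-\mu_j|}{s_j}=\Big|\frac{\hat\kappa_j}{\kappa_j}\hat a_j-a_j\Big|\le Cv\zeta.
$$

Hence $\mathcal L\le Cv\zeta$ in both cases. ∎

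The lower bounds use the standard method of testing one law against a mixture.

**Lemma 5.** *Suppose that under each of $\theta_0,\dots,\theta_b$, the vector $X$ contains $b$ fixed blocks that are independent of each other and of the remaining variables. Suppose that $\theta_i$ changes only the law of block $i$, by a $\chi^2$-divergence of at most $\log(b+1)/(4n)$ relative to $\theta_0$. If the losses of any estimate at $\theta_0$ and at $\theta_i$ sum to at least $2\lambda$ for every $i\geq 1$, then every estimator satisfies $\max_{0\le i\le b}P_{\theta_i}(\mathcal L\ge\lambda)\ge3/8$.*

*Proof of Lemma 5.* Under $\theta_0$, the $b$ sample likelihood ratios are independent with mean one. Each has variance at most $(b+1)^{1/4}-1\le b/4$. Their average thus has variance at most $1/4$. The uniform mixture of the alternatives is therefore within $1/4$ of the null law in total variation.

Let $A$ be the event that the loss at $\theta_0$ is below $\lambda$. On $A$, the loss at every other $\theta_i$ exceeds $\lambda$. The claim follows from

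$$
P_{\theta_0}(A^c)+\frac1b\sum_{i=1}^bP_{\theta_i}(A)\ge\frac34 .\qquad ∎
$$

*Proof of Theorem 3.* Constants in this proof are absolute, and $c_0>0$ is sufficiently small. All means and loadings that are not specified are zero.

*(a)* Let $\theta_0$ have $\mu=0$ and $\Sigma=0$, and let each variable be a block. Put $t=c_0\min\{1,\sqrt{\log p/n}\}$. Under $\theta_j$, set $\mu_j=ts_j$. If $j$ is binary, also set $\sigma_{jj}=t^2$, so that (1) holds.

The variables are independent. The informative events of the perturbed variable have probability at least $1/3$, and all others have probability at least $1/2$. So Condition 1 holds.

For the four types, the divergences are

$$
e^{t^2}-1,\qquad \frac{(e^t-1)^2}{2e^t-1},\qquad e^{(e^t-1)^2}-1,\qquad \{2\Phi(t)-1\}^2,
$$

each of which is at most $Ct^2$. The two losses sum to at least $t$. Lemma 5 proves (a).

For (b) and (c) we use the following consequence of the formula for the $\chi^2$-divergence between normal laws. Consider two centered normal laws of dimension at most nine whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$. If their covariance entries differ by at most a sufficiently small $u$, their divergence is at most $Cu^2$. Passing from $V$ to $X$ cannot increase the divergence.

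In both cases take $d$ blocks, each driven by its own factor and each containing a distinguished binary variable with standardized loading $r>0$. Put

$$
t=\frac{c_0}{v}\min\{1,\Delta\},\qquad r_0^2=1-\frac1v,\qquad r_1^2=r_0^2-t\ge\frac14 .
$$

Under $\theta_0$ every block has $r=r_0$. Under $\theta_i$, block $i$ has $r=r_1$.

The value of $s_j^2$ for the distinguished variable changes from $v$ to $v/(1+vt)$. Both values are at most $v$, and they differ by at least $v^2t/2$. The two losses therefore sum to at least $vt/2=c_0\min\{1,\Delta\}/2$. It remains to complete the blocks, check the two conditions and bound the divergences.

*(b)* Add to each block eight binary variables with standardized loading $1/2$. These have $s_j^2=4/3\le v$.

The distinguished loading is represented with coefficient $r/4$ on each of the eight, giving $\|\alpha\|_1\le2$ and $\|\alpha\|_2^2\le1/2$. Each of the eight loadings is the average of the other seven. So Condition 2 holds.

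Within a block, the correlations of $V$ lie in $[0,1/2]$, so every cell has probability at least $1/4-\arcsin(1/2)/(2\pi)=1/6$. All other pairs are independent. So Condition 1 holds.

The block covariance of $V$ is $\operatorname{diag}(1-r^2,3/4,\dots,3/4)+\ell\ell^\top$, where $\ell=(r,1/2,\dots,1/2)^\top$. It is non-singular for every $r$ in the compact interval $[1/2,1]$, and its entries change by at most $t$. The divergence is therefore at most $Ct^2\le\log(d+1)/(4n)$, and Lemma 5 applies.

*(c)* Add instead one Gaussian variable with standardized loading $x=r_0/(Mr)$. It lies outside $\mathcal U$ and $r/x\le M$, so Condition 2 holds. The discrete variables are independent, so Condition 1 holds.

After dividing the Gaussian variable by $\tau$, the block of $V$ has variances $1/(1-x^2)$ and $1$. Its correlation $xr=r_0/M\le1/2$ is the same under both hypotheses. The value of $x^2$ changes from $M^{-2}$ by $t/(M^2r_1^2)\le4t/M^2$, and it stays below $1/2$. The divergence is therefore at most $Ct^2/M^4\le\log(d+1)/(4n)$, and Lemma 5 applies. ∎

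*Proof of Theorem 4.* Constants may now depend on $\theta$. Every parameter satisfies Condition 1 for some $\eta$. Hence Lemma 3 shows that two parameters give the same law exactly when they have the same $\rho$, and Theorem 1 gives $\hat\rho-\rho(\theta)=O_P(n^{-1/2})$.

We use three standard facts from Bochnak et al. (1998). A semialgebraic function of one variable grows at most polynomially at infinity. A non-null semialgebraic subset of a semialgebraic manifold has an interior point. A semialgebraic family of non-empty sets over such a manifold has a semialgebraic selection, which is smooth on a dense open subset.

*Consistency.* Take $r>0$ so small that all parameters within distance $r$ of $\theta$ have rank at least $d$. Let $\psi(B)$ be the smaller of one and

$$
\inf\{\|\rho(\tilde\theta)-\rho(\theta)\|:\ \tilde\theta\in K_B,\ \operatorname{rank}\tilde\Sigma\le d,\ \|\tilde\theta-\theta\|\ge r\}.
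$$

Compactness and identifiability give $\psi(B)>0$. Since $1/\psi$ is semialgebraic, $\psi(B)\ge B^{-C}$ for large $B$.

With probability tending to one, $\theta$ itself qualifies in the definition of $\hat d$. For large $n$ we then have $\hat d\le d$ and

$$
\|\rho(\hat\theta)-\rho(\theta)\|\le2n^{-1/3}<\psi(\log n).
$$

Thus $\|\hat\theta-\theta\|<r$, and so $\hat d=d$. As $r$ can be arbitrarily small, (a) follows.

*Generic identifiability.* Assume $m<\binom{p-d+1}2$. We use a tangent space argument of the kind found in Connelly (2005).

Put $Q=(\sigma_{jk}/(\kappa_j\kappa_k))$. On matrices of rank $d$, the map $\Sigma\mapsto Q$ is a diffeomorphism onto an open subset of the manifold $\mathcal M_d$ of positive semi-definite matrices of rank $d$. Let $\mathcal D$ be the $m$-dimensional space of diagonal matrices that vanish outside $\mathcal U$ and are constant on the Gaussian variables. Distinct parameters with the same $\rho$ satisfy $0\ne\tilde Q-Q\in\mathcal D$.

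Suppose that a non-null set of $Q\in\mathcal M_d$ has such a partner $\tilde Q$ of rank at most $d$. On some open set we can then choose $\tilde Q$ smoothly and with constant rank. Fix a point $Q$ of this set whose $d\times d$ principal minors are all non-zero.

The symmetric matrices $\Omega$ with $\Omega\tilde Q=0$ form a space of dimension at least $\binom{p-d+1}2>m$. Some non-zero such $\Omega$ is therefore orthogonal to $\mathcal D$ in the trace inner product.

Differentiate the selection in any tangent direction $\dot Q=AQ+QA^\top$. Since the rank is constant, the derivative of $\tilde Q$ has the form $\tilde A\tilde Q+\tilde Q\tilde A^\top$ and is orthogonal to $\Omega$. It differs from $\dot Q$ by an element of $\mathcal D$. Hence $\operatorname{tr}(\Omega\dot Q)=0$ for every $A$, which means that $\Omega Q=0$.

A non-zero row of $\Omega$ is a kernel vector of $Q$, so it has at least $d+1$ non-zero entries. Since $\Omega(\tilde Q-Q)=0$ and $\tilde Q-Q$ is diagonal, $Q$ and $\tilde Q$ agree in the corresponding columns. Let $J$ index $d$ of these columns. Both matrices have rank at most $d$, so both equal $Q_{\cdot J}Q_{JJ}^{-1}Q_{J\cdot}$. This contradicts $\tilde Q\neq Q$.

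*Root-$n$ consistency and part (c).* The map $\rho$ is analytic on the connected manifold $\Theta_d$. Its differential therefore attains its maximal rank on an open set with null complement. If that rank is below $\dim\Theta_d$, the constant rank theorem shows that no point of this set is identifiable.

The number $\dim\Theta_d$ exceeds the number of non-constant coordinates allowed in $(a,S)$, namely $p+\binom{p+1}2-p_4$, by $m-\binom{p-d+1}2$. This proves (c).

In case (b), generic identifiability shows that $\rho$ is an immersion almost everywhere. At such a point,

$$
\|\tilde\theta-\theta\|\le C\|\rho(\tilde\theta)-\rho(\theta)\|\quad\text{for }\tilde\theta\in\Theta_d\text{ near }\theta. \tag{9}
$$

When $\hat d=d$ and $\theta\in K_{\log n}$, we have $\|\rho(\hat\theta)-\rho(\theta)\|\le2\|\hat\rho-\rho(\theta)\|$. Together with (a) and (9), this gives $\hat\theta-\theta=O_P(n^{-1/2})$.

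*Efficiency.* We use Le Cam's one-step theorem in the following form (Bickel et al., 1993, Sections 2.1 and 2.5). Suppose that the densities are positive and continuously differentiable in the parameter, with continuous Fisher information. Then the model is differentiable in quadratic mean. If the information is also non-singular, one scoring step from a discretized root-$n$ consistent estimator has the limit law stated in (b).

The coordinates in (b) are valid when the leading $d\times d$ minor of $\Sigma$ is non-zero, which holds almost everywhere. In these coordinates the density of $(Z,X)$ is positive and continuously differentiable. Its Fisher information is finite and continuous, because normal variables have all exponential moments.

For fixed $x$, the conditional densities and their first derivatives are bounded in $W$, locally uniformly in $\tau^2$. We may therefore differentiate under the integral over $Z$. The density of $X$ is then continuously differentiable, and its score is the conditional expectation of the joint score. By Jensen's inequality, its information integrand is dominated by that of the joint model integrated over $Z$. Generalized dominated convergence shows that $I$ is continuous.

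Finally, the transforms $q_j$ take values in $[0,1]$. By (2), Lemma 3 and (9), $\|\tilde\theta-\theta\|$ is locally bounded by a constant times the total variation distance between the two laws, and hence by a constant times their Hellinger distance. Along a null direction of $I(\theta)$, the Hellinger distance would be $o(\|\tilde\theta-\theta\|)$. Thus $I(\theta)$ is non-singular, and the one-step theorem completes the proof. ∎
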